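# The Cost of Depth for Topology Estimation in Networks of LTI Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how the depth of a tree network of stable, linear, time-invariant systems affects the number of samples needed to recover its topology. The depth and the edge gains fix a dynamic range $\Gamma$. We prove that, up to constants, the minimax sample complexity for $p$ nodes is $\log p$ plus the order of rational filter needed to approximate the edge filters to accuracy $\Gamma^{-1/2}$. A polynomial-time algorithm attains this rate. Rational filters of order $q$ therefore require $\Theta(q+\log p)$ samples, whatever the depth and the pole locations. For filters that can only be approximated at a geometric rate, the sample complexity jumps from $\Theta(\log p)$ to $\Theta(p)$ once gains above one are allowed.**

## I. Introduction

Consider a network of repeaters in which each stage filters its input, adds a little noise and feeds further stages. We record every output over a short interval and try to recover the wiring. Each stage is stable and has moderate gain, but a signal that has crossed many stages may be far above the noise floor. Is an edge far from the source harder to find than the same edge near the source?

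Tan and Willsky [1] studied sample complexity in this model, following the consistency result of Materassi and Innocenti [2]. They combined Bartlett's spectral estimates with the Chow-Liu algorithm [3] and obtained a bound of $O(\log^{1+\varepsilon}p)$ samples. That bound assumes a normal law for the estimated coherences, and its constant depends on the network. It does not say whether assumptions on the individual edges are enough.

In this paper, we answer that question. There are three contributions. First, we find the minimax sample complexity, up to constants, for every depth and every rate of rational approximation. Second, we attain it by convex quadratic programming, with no mixing assumption and no knowledge of the root. Third, we show that the algorithm of [1] can need exponentially many samples on networks for which $O(\log p)$ suffice.

The closest guarantees for dynamical networks are those of Doddi et al. [4] and Veedu et al. [5]. They allow more general graphs and colored noise. However, they assume geometrically decaying correlations, and their bounds are polynomial in the extreme eigenvalues of the spectral density matrix, so they can be exponential in the depth. Vu et al. [6] obtain logarithmic bounds for symmetric first-order dynamics with a stability margin. For independent samples, Wang et al. [7] found optimal rates for Gaussian trees, and Daskalakis et al. [8] removed the condition number from the sample complexity of equal-variance directed models. We show that, for the filter classes considered here, the dynamic range can be removed in this way exactly when the filters are rational of bounded order.

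Our algorithm borrows two ideas. Comparing conditional variances under equal noise powers is the method of [9], [10], extended to spectra in [5]. Fitting a filter that cancels an unknown recurrence goes back to Juditsky and Nemirovski [11]; see also [12], [13].

## II. Preliminaries and System Model

Let $\mathcal T$ be a rooted tree on $\{1,\dots,p\}$ of depth at most $d$, and let $\pi(j)$ be the parent of $j$. The root is unknown. A node is not counted among its own descendants or ancestors. As in [1], each non-root node satisfies

$$X_j[n]=(h_j*X_{\pi(j)})[n]+W_j[n],\qquad n\in\mathbb Z, \tag{1}$$

where $h_j$ is a real, causal, stable filter and the $W_j$ are independent white Gaussian noises of equal power. We take this power to be known and scale it to one. The root carries an independent, zero-mean, stationary Gaussian process whose power spectral density (PSD) lies between $1$ and $P_0$ and is otherwise arbitrary. We observe the windows $x_j=(X_j[n])_{n=0}^{N-1}$.

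Write $H(z)=\sum_n h[n]z^n$, so that $z$ is the unit delay. The supremum and the average over the unit circle are denoted by $\|\cdot\|_\infty$ and $\langle\cdot\rangle$. A *rational filter of order $q$* is a ratio $B/A$ of real polynomials of degree at most $q$, where $A$ has no zeros in the closed unit disk.

Fix $K>0$ and $0<a\le1$ with $a<K^2$. Fix also a sequence $K\ge r_0\ge r_1\ge\cdots$ tending to zero. Every edge filter is assumed to satisfy:

- **(A1)** $\|h\|_2\ge a$ and $\|H\|_\infty\le K$.
- **(A2)** For each $q\ge0$, some rational filter $F$ of order $q$ has $\|H-F\|_\infty\le r_q$.

Any finite set of non-zero stable filters satisfies these conditions for suitable $a$, $K$ and $r$. Put $\kappa:=a^2/(1+K^2)<1$. The mutual information rate of an edge is at least $\frac12\langle\log(1+|H|^2)\rangle\ge\kappa/2$, so it is bounded away from zero, as assumed in [1].

The PSD at depth $l$ is at most $P_l$, where $P_{l+1}=K^2P_l+1$. Define the *dynamic range* and the *order at accuracy $\epsilon$* by

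$$\Gamma:=\max_{0\le l<d}P_l,\qquad Q(\epsilon):=\min\{q\ge0:r_q\le\epsilon\}. \tag{2}$$

Every node that has a child has PSD at most $\Gamma$.

The *minimax sample complexity* $N^*$ is the least $N$ for which some estimator returns the undirected edge set with probability at least $1-\delta$, for every network satisfying these assumptions.

## III. An Algorithm to Estimate the Network Topology Via Pole Cancellation

A natural test of whether $k$ is the parent of $j$ is to regress $X_j$ on lags of $X_k$. The difficulty is the response to the unobserved past, which may be far above the noise throughout the record. If $H_j=B/A$, filtering $X_j$ by a multiple of $A$ removes this response. We look for a multiple that leaves the noise almost unchanged.

Fix $\eta\in(0,1)$ with

$$\eta\log(13/\eta)\le10^{-4}\kappa^2. \tag{3}$$

Assume $\eta^2N\ge1$, and set $m=\lfloor\eta N\rfloor$ and $J=\{2m,\dots,N-1-m\}$. Let $\mathcal A$ be the set of real, even filters $\alpha$ supported on $[-m,m]$ such that

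$$\alpha[0]\ge1-\eta,\qquad 0\le\alpha(z)\le1\ \text{ whenever } z^N=1 .$$

The next lemma is a form of Ostrovskii's construction [12, Prop. 2.1]. Its short proof is included in the Appendix.

**Lemma 3.1 (Pole Cancellation):** For every non-zero real polynomial $A$ of degree at most $\eta^2N$, there is $\alpha\in\mathcal A$ such that $\alpha(z)/A(z)$ is a Laurent polynomial with exponents in $[-m,m]$.

For a node $j$ and a set $S$ of one or two other nodes, define the *score* $\rho(j|S)\ge0$ by

$$\rho(j|S)^2:=\min_{\alpha,\beta}\ \frac1N\sum_{n\in J}\Big((\alpha*X_j)[n]-\sum_{k\in S}(\beta_k*X_k)[n]\Big)^2. \tag{4}$$

Here $\alpha\in\mathcal A$, and each $\beta_k$ is an arbitrary real filter supported on $[-m,2m]$. Only observed samples enter (4). The algorithm is as follows.

1) Form the directed graph $\mathcal G$ with an arc $k\to j$ whenever $\rho(j|k)\le1+\kappa/5$.

2) From each node that can reach all others in $\mathcal G$, grow one spanning tree by breadth-first search. Call these rooted trees *candidates*.

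3) For each triple $(i,j,k)$ that forms a path $i\to j\to k$ in some candidate, compute $\rho(j|i,k)$. Call the triple *active* if this score is at most $1-\kappa/5$.

4) Accept a candidate $\mathcal T'$ if the following conditions hold:
   - (a) every arc of $\mathcal G$ outside $\mathcal T'$ leads from a node to one of its $\mathcal T'$-ancestors;
   - (b) every path $i\to j\to k$ of $\mathcal T'$ is active;
   - (c) in every active triple $(i,j,k)$, at least one of $i,k$ is a $\mathcal T'$-descendant of $j$.

5) Output the undirected edges of any accepted candidate, or declare failure if there is none.

**Proposition 3.2 (Computational Complexity):** The algorithm solves at most $2p^2$ convex quadratic programs, each with $O(N)$ variables and linear constraints, and performs $O(p^3)$ further operations.

*Proof:* Step 1 uses fewer than $p^2$ scores. There are at most $p$ candidates, each with fewer than $p$ directed paths of length two. Growing and checking one candidate takes $O(p^2)$ operations. ∎

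## IV. Sample Complexity and Proof Outline

### A. Minimax Sample Complexity

**Theorem 4.1 (Sample Complexity):** There are constants $c,C>0$, depending only on $a$ and $K$, such that for all $p\ge4$, $2\le d\le p-1$, $P_0\ge1$, $0<\delta\le1/4$ and all sequences $r$,

$$c\Big(\log\frac p\delta+Q\Big(\frac{C}{\sqrt\Gamma}\Big)\Big)\le N^*\le C\Big(\log\frac p\delta+Q\Big(\frac{c}{\sqrt\Gamma}\Big)\Big). \tag{5}$$

The algorithm of Section III attains the upper bound.

The record must therefore be long enough to model an edge so accurately that the modeling error, driven by the strongest input, stays below the noise.

For $P_0=1$ and unrestricted depth, $\Gamma=\sum_{l=0}^{p-2}K^{2l}$. With $\delta$ fixed, (5) gives the following orders of $N^*$.

| $r_q$ | $K<1$ | $K=1$ | $K>1$ |
|---|---|---|---|
| eventually zero | $\log p$ | $\log p$ | $\log p$ |
| $K\lambda^q$, $0<\lambda<1$ | $\log p$ | $\log p$ | $p$ |
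| $Ke^{-\sqrt q}$ | $\log p$ | $\log^2p$ | $p^2$ |
| $K(1+q)^{-s}$, $s>0$ | $\log p$ | $p^{1/(2s)}$ | $K^{p/s}$ |

**Corollary 4.2 (Rational Filters):** For rational filters of order $q$ satisfying (A1), $N^*=\Theta(q+\log(p/\delta))$, with constants depending only on $a$ and $K$. If instead $r_q>0$ for all $q$, then $N^*\to\infty$ as $P_0\to\infty$, even when $p=4$.

The hard networks in Theorem 4.1 use filters that depend on $N$. The next result shows that depth is costly even with two fixed, known filters. For a filter $g$, let $\sigma_N$ be the smallest of the $N$ singular values of the Hankel matrix $(g[n+l])_{0\le n<N,\ l\ge1}$.

**Theorem 4.3 (Known Filters):** Let $K>1$, $p\ge4$, and let $g$ be a non-zero causal stable filter. There are two networks with different topologies, a white unit-power root, and only the filters $K$ and $g$, such that distinguishing them with both error probabilities at most $1/4$ requires

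$$K^{2(p-3)}\sigma_N^2\le2N\|g\|_2^2. \tag{6}$$

For every non-rational $g$, this forces $N\to\infty$ as $p\to\infty$. For networks with such a root built from the gain $2$ and $G(z)=1-\log(1-z/2)$, the sample complexity at $\delta=1/4$ is $\Theta(p)$.

Finally, periodogram averaging does not attain (5).

**Theorem 4.4 (Bartlett's Procedure):** Let $K\ge1$ and $p\ge4$. There is a network whose filters are the gain $K$ and the unit delay on which the algorithm of [1] fails with probability at least $3/4$ whenever

$$N<e^{-64}\sum_{l=0}^{p-3}K^{2l}.$$

This holds for every number of segments $L\ge2$ and every segment length $M$ with $LM\le N$.

The choice $L=1$ is degenerate, since all estimated coherences then equal one. That algorithm thus needs $\Omega(p)$ samples at unit gain and $\Omega(K^{2p})$ above it, while ours needs $O(\log p)$. This does not contradict the conditional theorem of [1], whose normality assumption omits the bias caused by a finite segment length.

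### B. Proof Outline

The proofs are in the Appendix. The upper bound rests on four lemmata. The first two bound a score from above and below, with no reference to the size of the signals.

**Lemma 4.5 (Small Scores):** Let $R=X_j-\sum_{k\in S}(B_k/A)X_k$, where $A$ and the $B_k$ are real polynomials of degree at most $\eta^2N$ and $A$ has no zeros on the unit circle. If $R$ has PSD at most $2$ and standard deviation at most $s$, then

$$\mathbb P\big(\rho(j|S)>s+\kappa/10\big)\le e^{-\kappa^2N/400}.$$

The filters $B_k/A$ are defined by their frequency responses and need not be causal.

**Lemma 4.6 (No Overfitting):** Suppose that $\operatorname{Cov}(x_j\mid x_S)\succeq\Sigma\succeq0$, where $\|\Sigma\|\le2$. With $s=(\operatorname{tr}\Sigma/N)^{1/2}$,

$$\mathbb P\big(\rho(j|S)\le s-\kappa/5\big)\le2e^{-\kappa^2N/1000}.$$

This is the main step. A covering of $\mathcal A$ in a fixed norm would introduce a factor $\log\Gamma$. We avoid it by using a norm adapted to the signal.

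**Lemma 4.7 (Separation of Scores):** Let $q=Q(\kappa/(30\sqrt\Gamma))$ and $\eta^2N\ge1+3q$. With probability at least $1-2p^3e^{-\kappa^2N/1000}$, the following hold simultaneously:

- **(E1)** $\rho(j|\pi(j))\le1+\kappa/5$ for every non-root $j$.
- **(E2)** $\rho(j|k)>1+\kappa/5$ if $k$ is neither the parent nor a descendant of $j$.
- **(E3)** $\rho(j|i,k)\le1-\kappa/5$ for every path $i\to j\to k$ of $\mathcal T$.
- **(E4)** $\rho(j|i,k)>1-\kappa/5$ if neither $i$ nor $k$ is a descendant of $j$.

Nothing is claimed about $\rho(j|k)$ when $k$ is a descendant of $j$, so $\mathcal G$ may contain false arcs. Step 4 deals with them.

**Lemma 4.8 (Correctness):** Under (E1)–(E4), $\mathcal T$ is an accepted candidate, and every accepted candidate has the same undirected edges as $\mathcal T$.

The lower bound rests on two more lemmata. Write $b:=\sqrt a$, so that $a\le b<K$ and $b\le1$.

**Lemma 4.9 (Cost of Size):** $N^*\ge\frac18\log(p/\delta)$.

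**Lemma 4.10 (Cost of Depth):** Let $C_1=3K\sqrt{1+K^2}/(K-b)$. If $2N\le Q(C_1/\sqrt\Gamma)$, then two admissible networks with different undirected edges give exactly the same distribution to $(x_1,\dots,x_p)$.

Below this length, even an unlimited number of independent records cannot reveal the topology.

## V. Conclusion

Depth affects the minimax sample complexity through a single quantity, the rational order of the edge filters at accuracy $\Gamma^{-1/2}$. Three questions remain. We have not optimized the dependence of the constants on $a$ and $K$. Our algorithm uses a known, common noise power, and we do not know whether (5) survives for unknown, unequal powers. Finally, we have not determined the sample complexity for every fixed set of filters, although Theorem 4.3 bounds it from below.

## Appendix

We use two Gaussian bounds. If $Y\sim\mathcal N(0,\Lambda)$ with $\|\Lambda\|\le2$ and $\operatorname{tr}\Lambda=\tau$, then for every vector $v$ and $t>0$,

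$$\mathbb P(\|Y\|>\sqrt\tau+t)\le e^{-t^2/4},\qquad \mathbb P(\|v+Y\|\le\sqrt\tau-t)\le e^{-t^2/8}. \tag{7}$$

The first is Gaussian concentration for a $\sqrt2$-Lipschitz function [14, Thm. 5.6]. For the second, we may assume $t\le\sqrt\tau$, so that $(\sqrt\tau-t)^2\le\tau-t\sqrt\tau$. For $\lambda>0$,

$$\mathbb Ee^{-\lambda\|v+Y\|^2}\le\det(I+2\lambda\Lambda)^{-1/2}\le e^{-\lambda\tau+2\lambda^2\tau}.$$

Markov's inequality with $\lambda=t/(4\sqrt\tau)$ gives the bound.

For an even filter $\alpha$ supported on $[-m,m]$, let $\mathsf C_\alpha$ be its $N\times N$ circulant matrix. On $J$, circular and ordinary convolution with $\alpha$ agree. If $\alpha\in\mathcal A$, then $0\preceq\mathsf C_\alpha\preceq I$, and hence

$$\|I-\mathsf C_\alpha\|_F^2\le\operatorname{tr}(I-\mathsf C_\alpha)=N(1-\alpha[0])\le\eta N. \tag{8}$$

### Proof of Lemma 3.1

Let $s=\deg A$, so $s\le m$. Choose a basis $u_1,\dots,u_{m+1-s}$ of the real polynomials of degree at most $m$ divisible by $A$, orthonormal as coefficient vectors. Set

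$$\alpha(z)=\frac1{m+1}\sum_lu_l(z)u_l(1/z).$$

Then $\alpha$ is real and even, and both $\alpha$ and $\alpha/A$ have exponents in $[-m,m]$. Also $\alpha[0]=1-s/(m+1)\ge1-\eta$.

Extend the $u_l$ to an orthonormal basis of all polynomials of degree at most $m$. On the unit circle, the squared moduli of the extended basis sum to $m+1$. Hence $0\le\alpha(z)\le1$ there. ∎

### Proof of Lemma 4.5

Take $\alpha$ from Lemma 3.1 and $\beta_k=(\alpha/A)B_k$, which is supported on $[-m,2m]$. The residual in (4) is then $\alpha*R$. Since $\|\mathsf C_\alpha\|\le1$, the quantity $\sqrt N\rho(j|S)$ is at most the norm of $(R[n])_{n=0}^{N-1}$. The covariance of this vector has norm at most $2$ and trace at most $s^2N$. Apply the first bound in (7) with $t=\kappa\sqrt N/10$. ∎

### Proof of Lemma 4.6

On an enlarged probability space, write $x_j=\mu+Z$, where $Z\sim\mathcal N(0,\Sigma)$ is independent of $(\mu,x_S)$. Condition on $(\mu,x_S)$.

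Let $\Pi$ be the orthogonal projector onto the vectors that are supported on $J$ and orthogonal there to every $\beta_k*X_k$ allowed in (4). Then

$$\sqrt N\rho(j|S)=\min_{\alpha\in\mathcal A}\|\Pi\mathsf C_\alpha(\mu+Z)\|.$$

The kernel of $\Pi$ has dimension at most $3m+2(3m+1)\le11\eta N$.

*A fixed filter.* For $\alpha\in\mathcal A$, (8) gives $\|I-\Pi\mathsf C_\alpha\|_F\le(\sqrt{11}+1)\sqrt{\eta N}$. Since $\|\Sigma^{1/2}\|\le\sqrt2$,

$$\|\Pi\mathsf C_\alpha\Sigma^{1/2}\|_F\ge(s-7\sqrt\eta)\sqrt N.$$

By (3), $7\sqrt\eta+\eta\le\kappa/10$. The second bound in (7), with $t=\kappa\sqrt N/10$, therefore yields

$$\mathbb P\big(\|\Pi\mathsf C_\alpha(\mu+Z)\|\le(s-\kappa/5+\eta)\sqrt N\big)\le e^{-\kappa^2N/800}. \tag{9}$$

*All filters.* On the $(m+1)$-dimensional space of even filters supported on $[-m,m]$, define the norm

$$\nu(\alpha):=2\|\mathsf C_\alpha\|+\|\Pi\mathsf C_\alpha\mu\|/\sqrt N.$$

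Let $\mathcal B$ be a maximal $\eta$-separated subset, in this norm, of $\{\alpha\in\mathcal A:\nu(\alpha)\le6\}$. It does not depend on $Z$. Comparing volumes and using (3),

$$|\mathcal B|\le(1+12/\eta)^{m+1}\le(13/\eta)^{2\eta N}\le e^{\kappa^2N/5000}.$$

Since $s\le\sqrt2$, (7) shows that $\|Z\|\le2\sqrt N$ except with probability $e^{-N/16}$. Suppose that this holds and that $\rho(j|S)\le s-\kappa/5$. A minimizing $\alpha$ then has $\|\Pi\mathsf C_\alpha\mu\|\le4\sqrt N$, so $\nu(\alpha)\le6$. Choose $\alpha'\in\mathcal B$ with $\nu(\alpha-\alpha')\le\eta$. Then

$$\|\Pi\mathsf C_{\alpha-\alpha'}(\mu+Z)\|\le\sqrt N\,\nu(\alpha-\alpha')\le\eta\sqrt N,$$

so the event in (9) occurs for $\alpha'$. The total probability is at most

$$e^{-N/16}+|\mathcal B|\,e^{-\kappa^2N/800}\le2e^{-\kappa^2N/1000}.$$

This bound does not depend on the conditioning. ∎

### Proof of Lemma 4.7

There are fewer than $p^3$ scores, so it suffices to treat each one with Lemma 4.5 or 4.6. Put $\theta=\kappa/30$. For each non-root $j$, choose a rational filter $F_j=B_j/A_j$ of order $q$ with $\|H_j-F_j\|_\infty\le\theta/\sqrt\Gamma$, and set

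$$R_j:=X_j-F_jX_{\pi(j)}=W_j+(H_j-F_j)X_{\pi(j)}.$$

The last term has PSD at most $\theta^2$.

*(E1).* The PSD of $R_j$ is at most $1+\theta^2$. Apply Lemma 4.5 with $s=1+\theta$.

*(E2).* Here $j$ is not the root. Let $i=\pi(j)$, and regard the root process as the root's own noise. For finite filters $U,V$, the PSD of $UX_j-VX_k$ is a sum of contributions from independent noises, each of PSD at least one. The noise $W_j$ contributes $|U|^2$.

If $k$ is not a descendant of $i$, then $W_i$ contributes at least $|UH_j|^2$. Otherwise, let $v\ne j$ be the child of $i$ on the path to $k$, and let $T$ be the product of the filters from $v$ to $k$, with $T=1$ if $v=k$. The noises $W_i$ and $W_v$ contribute at least

$$|UH_j-VTH_v|^2+|VT|^2\ge\frac{|UH_j|^2}{1+|H_v|^2},$$

by the Cauchy-Schwarz inequality.

In both cases the PSD is at least $|U|^2\psi$, where $\psi=1+|H_j|^2/(1+K^2)$. As $V$ is arbitrary, $\operatorname{Cov}(x_j\mid x_k)$ dominates the Toeplitz matrix with symbol $\psi$. We have $\psi\le2$ and $\langle\psi\rangle^{1/2}\ge\sqrt{1+\kappa}\ge1+2\kappa/5$. Apply Lemma 4.6.

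*(E3).* Write $F^*(z)=F(1/z)$ and $D=1+F_kF_k^*$. Define

$$R:=D^{-1}(R_j-F_k^*R_k)=X_j-\frac{F_j}{D}X_i-\frac{F_k^*}{D}X_k.$$

The polynomial $\Delta=z^q(A_kA_k^*+B_kB_k^*)$ has no zeros on the unit circle, and

$$\frac{F_j}{D}=\frac{z^qB_jA_kA_k^*}{A_j\Delta},\qquad \frac{F_k^*}{D}=\frac{z^qA_jA_kB_k^*}{A_j\Delta}.$$

These numerators and denominators are polynomials of degree at most $3q$.

The process $D^{-1}(W_j-F_k^*W_k)$ has PSD $D^{-1}$. The two approximation errors pass through filters of modulus at most one. The triangle inequality at each frequency therefore bounds the PSD $\Phi_R$ of $R$ by

$$\Phi_R^{1/2}\le D^{-1/2}+2\theta\le(1+|H_k|^2)^{-1/2}+3\theta.$$

The second inequality holds because $x\mapsto(1+x^2)^{-1/2}$ is $1$-Lipschitz and $\Gamma\ge1$. In particular, $\Phi_R\le2$. By (A1), $\langle(1+|H_k|^2)^{-1}\rangle\le1-\kappa$, so $R$ has standard deviation at most $1-\kappa/2+\kappa/10$. Apply Lemma 4.5.

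*(E4).* Again $j$ is not the root, and $W_j$ is independent of $(X_{\pi(j)},X_i,X_k)$. Apply Lemma 4.6 with $\Sigma=I$. ∎

### Proof of Lemma 4.8

By (E1) and (E2), $\mathcal G$ consists of the arcs of $\mathcal T$ and possibly some arcs from descendants to ancestors. The only arc entering the subtree rooted at $j$ is thus $\pi(j)\to j$. Hence the search from the true root produces $\mathcal T$, which is accepted by (E2)–(E4).

Suppose that an accepted candidate $\mathcal T'$ has an arc $k\to i$ such that $\{i,k\}$ is not an edge of $\mathcal T$. Then $\mathcal T$ contains a path

$$i=w_0\to w_1\to\cdots\to w_t=k,\qquad t\ge2.$$

If $w_{t-1}\to k$ belonged to $\mathcal T'$, condition (b) would make $(w_{t-1},k,i)$ active, contrary to (E4). By condition (a), $k$ is therefore a $\mathcal T'$-ancestor of $w_{t-1}$. So in $\mathcal T'$, the node $w_{t-1}$ is deeper than $k$ and at least as deep as $i$.

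It follows that the greatest $\mathcal T'$-depth among $w_0,\dots,w_t$ is attained at some $w_s$ with $0<s<t$. The triple $(w_{s-1},w_s,w_{s+1})$ is active by (E3), yet neither end is a $\mathcal T'$-descendant of $w_s$. This contradicts (c). Every edge of $\mathcal T'$ is thus an edge of $\mathcal T$, and both trees have $p-1$ edges. ∎

### Proof of Lemma 4.9

Let node $1$ be a white unit-power root, and put the gain $b$ on every edge. In the base network, with law $\mathbb P_0$, nodes $2$ and $3$ are children of $1$, and nodes $4,\dots,p$ are children of $2$. For $v\ge4$, let $\mathbb P_v$ be the law when $v$ is moved to parent $3$. Then

$$D(\mathbb P_v\|\mathbb P_0)=\tfrac N2\,b^2\,\mathbb E(X_2[0]-X_3[0])^2\le N.$$

Suppose that an estimator has error at most $\delta$. For some $v$, it outputs the $v$th topology with probability at most $\delta/(p-3)$ under $\mathbb P_0$, and at least $3/4$ under $\mathbb P_v$. By the data-processing inequality,

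$$N\ge\tfrac34\log\frac{p-3}\delta-\log2\ge\tfrac14\log\frac{p-3}\delta\ge\tfrac18\log\frac p\delta ,$$

where we used $p\ge4$ and $\delta\le1/4$. ∎

### Proof of Lemma 4.10

Choose $l\le d-2$ to maximize $P_l$, so that $P_l\ge\Gamma/(1+K^2)$. Start from a white root of power $P_0$ and follow $l$ edges of gain $K$ to a node $i$. Then $X_i$ is white with power $P_l$. Put $\epsilon=P_l^{-1/2}\le1$.

Attach a node $j$ to $i$ through $b+\epsilon z^N$. Attach a further node $k$ in one of two ways:

$$\begin{aligned}
\text{chain: }&\ \text{to } j\text{ through } b-\epsilon z^N,\\
\text{fork: }&\ \text{to } i\text{ through } b^2+b\epsilon z^N+\sqrt2\,\epsilon^2z^{2N}.
\end{aligned}$$

This uses $l+3\le p$ nodes and depth at most $d$. Attach any remaining nodes to the root with gain $b$.

*Admissibility.* By hypothesis, $C_1/\sqrt\Gamma<r_q\le K$ for $q<2N$. Since $3\epsilon\le(1-b/K)C_1/\sqrt\Gamma$, we obtain $3\epsilon\le K-b$, and $3\epsilon\le r_q$ for $q<2N$. Each of the three new filters is a polynomial of degree at most $2N$, and is within $3\epsilon$ of its constant term, which lies in $[a,b]$. Hence (A1) and (A2) hold.

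*Equality of distributions.* For $0\le n<N$, the variables $U_1=\epsilon X_i[n-N]$ and $U_2=\epsilon X_i[n-2N]$ are independent standard Gaussians. In both networks,

$$\xi_n:=X_j[n]-bX_i[n]=U_1+W_j[n].$$

The variable $\zeta_n:=X_k[n]-b^2X_i[n]$ equals

$$\begin{aligned}
\text{chain: }&\ bW_j[n]-\epsilon U_2-\epsilon W_j[n-N]+W_k[n],\\
\text{fork: }&\ bU_1+\sqrt2\,\epsilon U_2+W_k[n].
\end{aligned}$$

In either case,

$$\operatorname{Var}\xi_n=2,\qquad \operatorname{Cov}(\xi_n,\zeta_n)=b,\qquad \operatorname{Var}\zeta_n=b^2+2\epsilon^2+1.$$

Different $n$ involve disjoint sets of time indices, so the pairs $(\xi_n,\zeta_n)$ are independent. The rest of the network is memoryless, so these pairs are also independent of the windows of all nodes other than $j,k$. The two records thus have the same Gaussian law. ∎

### Proof of Theorem 4.1 and Corollary 4.2

By Lemmas 4.7 and 4.8, the algorithm succeeds with probability at least $1-\delta$ once

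$$N\ge\max\Big\{\frac{1+3Q(\kappa/(30\sqrt\Gamma))}{\eta^2},\ \frac{1000}{\kappa^2}\log\frac{2p^3}{\delta}\Big\}.$$

Lemma 4.10 gives $N^*>Q(C_1/\sqrt\Gamma)/2$. Together with Lemma 4.9, this proves (5).

For rational filters of order $q$, take $r_l=K$ for $l<q$ and $r_l=0$ otherwise. Then $Q\le q$, which gives the upper bound. For the lower bound, use the networks $\mathbb P_0$ and $\mathbb P_4$ of Lemma 4.9, with the filter into node $4$ replaced by $bz^q$. If $N\le q$, then $x_4$ has the same law in both and is independent of the other windows. Hence $N^*>q$.

Finally, if every $r_q$ is positive, then $Q(\epsilon)\to\infty$ as $\epsilon\to0$. Since $\Gamma\ge P_0$, the last claim follows from (5). ∎

### Proof of Theorem 4.3

Take a path of $p-3$ nodes starting at the root, and give its last node two children $u,v$. All these edges have gain $K$. Attach the remaining node $j$ through $g$ to either $u$ or $v$. The processes $X_u$ and $X_v$ are white with a common power $P\ge K^{2(p-3)}$.

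Let $\mathsf H$ be the Hankel matrix defining $\sigma_N$, and let $\mathsf T=(g[n-l])_{0\le n,l<N}$. The samples of $X_u$ and $X_v$ at negative times are independent of all windows other than $x_j$. Given those windows, $x_j$ is therefore Gaussian with covariance $\Lambda=I+P\mathsf H\mathsf H^\top$, and with mean $\mathsf Tx_u$ or $\mathsf Tx_v$.

Since $x_u-x_v\sim\mathcal N(0,2I)$, the relative entropy between the records is

$$\operatorname{tr}(\mathsf T^\top\Lambda^{-1}\mathsf T)\le\frac{N\|g\|_2^2}{1+P\sigma_N^2}.$$

A test with both errors at most $1/4$ requires total variation distance at least $1/2$. By Pinsker's inequality, the relative entropy is then at least $1/2$. This proves (6).

If $\sigma_N=0$, then $g$ eventually satisfies a non-trivial linear recurrence and is rational. For non-rational $g$, each fixed $N$ thus violates (6) when $p$ is large.

In the example, $g[n]=2^{-n}/n$ for $n\ge1$. The first $N$ columns of $\mathsf H$ are

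$$\operatorname{diag}(2^{-n})_{n=0}^{N-1}\ \mathsf M\ \operatorname{diag}(2^{-l})_{l=1}^{N},$$

where $\mathsf M$ is the Hilbert matrix, the Gram matrix of $1,t,\dots,t^{N-1}$ on $[0,1]$. The absolute coefficients of the $n$th orthonormal Legendre polynomial on $[0,1]$ sum to

$$\sqrt{2n+1}\,\sum_l\binom nl\binom{n+l}l\le\sqrt{2n+1}\,6^n.$$

If $\mathsf L$ has these polynomials as its rows, then $\mathsf M^{-1}=\mathsf L^\top\mathsf L$, so $\|\mathsf M^{-1}\|\le N^236^N$. Hence $\sigma_N\ge N^{-2}144^{-N}$, and (6) gives $N=\Omega(p)$. The matching upper bound is Theorem 4.1 with $a=1$, $K=2$, $r_q=2^{-q}$ and $\Gamma\le4^p$. ∎

### Proof of Theorem 4.4

From a white unit-power root, follow $p-3$ edges of gain $K$ to a node $i$. Attach two children $j,k$ to $i$ through unit delays. The process $X_i$ is white with power $P=\sum_{l=0}^{p-3}K^{2l}$.

For each of the $M$ frequencies $\omega$ used in [1], let $y_v\in\mathbb C^L$ have entries

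$$y_v^l=\sum_{n=0}^{M-1}X_v[lM+n]e^{-\sqrt{-1}\,\omega n},\qquad 0\le l<L.$$

The algorithm returns a maximum-weight spanning tree for the symmetric weights

$$\hat I(u,v)=-\frac1M\sum_\omega\log\frac{\operatorname{dist}(y_u,\mathbb Cy_v)}{\|y_u\|}.$$

It follows that

$$\hat I(j,k)-\hat I(j,i)\ge\frac1M\sum_\omega\log\frac{\operatorname{dist}(y_j,\mathbb Cy_i)}{\|y_j-y_k\|}. \tag{10}$$

Keeping only the first two coordinates,

$$\operatorname{dist}(y_j,\mathbb Cy_i)\ge\frac{|y_j^0y_i^1-y_j^1y_i^0|}{\|(y_i^0,y_i^1)\|}=\frac{|X_i[-1]+\zeta|\,|y_i^1|}{\|(y_i^0,y_i^1)\|}.$$

Here $\zeta$ is independent of $X_i[-1]$, because that sample enters this expression only through $y_j^0$, with coefficient one. Each ratio in (10) is thus at least $\sqrt{P/N}/(V_1V_2V_3V_4)$, where

$$V_1=\frac{\|y_j-y_k\|}{\sqrt N},\quad V_2=\frac{\|(y_i^0,y_i^1)\|}{\sqrt{MP}},\quad V_3=\frac{\sqrt P}{|X_i[-1]+\zeta|},\quad V_4=\frac{\sqrt{MP}}{|y_i^1|}.$$

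Each factor satisfies $\mathbb P(V_s>t)\le2/t$. For $V_1$ and $V_2$, this follows from $\mathbb EV_s^2\le2$. For $V_3$ and $V_4$, it follows from the bound on a Gaussian density, since $X_i[-1]$ has variance $P$ and the real or imaginary part of $y_i^1$ has variance at least $MP/2$.

Hence $\mathbb E\log^+V_s\le2$. By Markov's inequality, the average of $\sum_s\log^+V_s$ over the frequencies is at most $32$ with probability at least $3/4$. On this event, (10) is at least $\frac12\log(P/N)-32>0$. Replacing $\{i,j\}$ by $\{j,k\}$ then gives a spanning tree heavier than the true one. ∎
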